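# Planar Multi-Index Assignment: Rounding Solutions with Small Coordinates at Nearly Optimal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $d$, we round fractional solutions of the planar $d$-index assignment problem with inequality constraints. If all coordinates are at most $\delta\le1/2$, our randomized polynomial time algorithm has expected relative loss $O(\delta\log^{d+2}(1/\delta))$, whatever the size and density of the instance. Earlier methods lose roughly $\delta^{1/(d-1)}$. For $d\ge3$ a loss of order $\delta$ is unavoidable, both as an integrality gap and as a hardness of approximation. The algorithm also applies to non-partite instances. As a consequence, a $d$-uniform hypergraph on $n$ vertices in which every $(d-1)$-set lies in at most $D$ edges splits into $D+O(\log^{d+3}n)$ partial Steiner systems.

## 1 Introduction

An instance of the planar $d$-index assignment problem consists of disjoint index sets $V_1,\dots,V_d$ and a nonnegative weight for each tuple in $V_1\times\dots\times V_d$. We look for a heaviest set of tuples in which no two agree in $d-1$ coordinates. For $d=3$ the feasible solutions are the partial Latin squares.

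We work in a more general setting. Let $H$ be a $d$-uniform hypergraph without repeated edges. We call its edges *entries*, and we call their $(d-1)$-subsets *lines*. An entry $e$ *lies on* the line $\ell$, written $e\sim\ell$, if $\ell\subset e$. A *packing*, or partial Steiner system, is a set of entries with at most one on each line. The problem is

$$\max\sum_{e\in H}w_ex_e,\tag{1}$$

$$\sum_{e\sim\ell}x_e\le1\quad\text{for every line }\ell,\tag{2}$$

$$x_e\in\{0,1\}\quad\text{for every entry }e.\tag{3}$$

Planar assignment is the case of $d$-partite $H$. A *fractional solution* is a vector $y\ge0$ satisfying (2). It is *$\delta$-bounded* if $y_e\le\delta$ for all $e$. Throughout, $d$ is fixed and $\log$ denotes the binary logarithm.

**Problem Motivation and Applications:** Katz-Rogozhnikov and Sviridenko [12] asked for a rounding algorithm that matches the integrality gap of this relaxation for three indices. We study their question as a function of the largest coordinate of the fractional solution, for any number of indices.

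Bounded solutions arise when every constraint can be met in many ways. For example, if each line carries exactly $D$ admissible tuples, then $y\equiv1/D$ is optimal for unit weights. The case $d=3$ includes partial Latin square extension and edge-disjoint triangle packing in graphs.

**Previous Work:** For three indices, Gomes, Regis and Shmoys [7] obtained the guarantee $1-1/e$, and [12] raised it to $0.669$. For $\{0,1\}$-weights, the reduction in [9] and Cygan's local search [5] give $3/4-\varepsilon$. These guarantees do not improve when the coordinates are small.

Small coordinates are usually handled by the Rödl nibble. Packings are matchings in the linear $d$-uniform hypergraph whose vertices are the lines, and Kahn's form of the Frankl–Rödl–Pippenger theorem [10] gives a loss that tends to zero with $\delta$. The rate has mostly been studied for unweighted $D$-regular instances, where $\delta=1/D$.

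- Alon, Kim and Spencer [2] proved a loss of $O(\delta^{1/2}\log^{3/2}(1/\delta))$ for $d=3$ and $O(\delta^{1/(d-1)})$ for $d>3$.
- Kang, Kühn, Methuku and Osthus [11] increased the exponent by $\Theta(d^{-3})$ for $d>3$, provided that $D$ is not too small relative to the instance.
- Gould and Kelly [8] argue that the exponent $1/(d-1)$ is the limit of pure nibble arguments.

These results hold for all linear hypergraphs, and we know of no better published exponent for general planar instances. Exact decompositions are known for sufficiently dense pseudorandom instances [6, 13].

Suppose that every line carries at most $D$ entries. Rosenfeld [16] proposed, as an extension of Vizing's theorem, that $H$ can be partitioned into $D+d-1$ packings. The theorem of Molloy and Reed [15] gives $D+O(D^{1-1/d}\log^4D)$, and [11] lowers this exponent slightly for large degrees.

**Contention Resolution:** The main idea of [12] is to attach a random priority to an index, so that conflicts on different lines are resolved in a correlated way. We attach a priority to every index and examine the tuples in order of their total priority.

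We combine this order with a martingale that repairs the fractional solution after each decision. Random walks that preserve linear constraints are familiar from discrepancy theory [3, 14]. The rescaling we use after a rejection appears in online matching and edge coloring [4]. Our priorities define nested random sets, similar to the vortices of iterative absorption [6].

**Our Results:** The main theorem replaces the exponent $1/(d-1)$ by $1$.

**Theorem 1** *For every $d\ge2$ there are a constant $C_d$ and a randomized polynomial time algorithm with the following property. Given $0<\delta\le1/2$ and a $\delta$-bounded fractional solution $y$, it returns a packing $M$ such that*

$$Pr(e\in M)\ge\bigl(1-C_d\,\delta\log^{d+2}(1/\delta)\bigr)\,y_e\qquad\text{for every entry }e.$$

*For an arbitrary fractional solution $y$, it achieves $Pr(e\in M)\ge(1-C_d\,\delta_e\log^{d+2}(1/\delta))\,y_e$, where $\delta_e$ is the maximum of $\delta$ and the coordinates of $y$ on the lines of $e$.*

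For example, suppose that every edge of a graph lies in exactly $D\ge2$ triangles. Then edge-disjoint triangles cover all but an $O(\log^5D/D)$ fraction of its edges, however many vertices it has.

The exponent $1$ cannot be improved.

**Theorem 2** *There is an absolute constant $c>0$ such that the following hold for all fixed $d\ge3$ and $0<\delta\le1/2$.*

1. *Some planar $d$-index instance has a $\delta$-bounded optimal fractional solution, and its integral optimum is at most $1-\delta/63$ times its fractional optimum.*
2. *It is NP-hard to approximate planar $d$-index assignment within $1-c\delta$, even on instances that have a $\delta$-bounded optimal fractional solution.*

Thus, on $\delta$-bounded solutions, the loss of our algorithm matches the loss forced by the integrality gap up to a power of $\log(1/\delta)$. The constant $C_d$ is large, and we do not improve the ratio $0.669$ for unrestricted instances.

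We also obtain Rosenfeld's bound up to an additive term that is polylogarithmic in the number of vertices.

**Theorem 3** *Fix $d\ge2$. If $H$ has $n$ vertices and every line carries at most $D$ entries, then $H$ can be partitioned into $D+O(\log^{d+3}n)$ packings in expected polynomial time.*

Section 2 describes the rounding for a given order of the entries. Section 3 explains our choice of order, and Section 4 constructs it and deduces Theorem 1. Sections 5 and 6 analyze the rounding. Theorems 2 and 3 are proved in the appendices.

## 2 Basic Algorithm

This section uses only the following structure. A *line system of rank $r\ge2$* consists of a finite set $E$ of entries, a finite set of lines, and an incidence relation. Every entry lies on exactly $r$ lines, and two distinct lines have at most one common entry. Our hypergraph $H$ gives a line system of rank $d$.

The input is a fractional solution $y$ whose slacks $s_\ell=1-\sum_{e\sim\ell}y_e$ are all positive, together with a *batch number* $\beta(e)\in\{0,\dots,B-1\}$ for every entry. There are also two parameters, an integer $q\ge1$ and a small $\theta>0$. We put $\eta=(2/3)^q$.

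**The state.** Initially $M=\emptyset$, all lines are *open*, and the entries with $y_e>0$ are *live*. An *item* is either a live entry or the slack of an open line. A slack item lies on its own line only, and a live entry will always lie on open lines only.

Each item $f$ has a current value $z_f>0$, initialized from $y$ and $s$. We write $z_\ell$ for the current slack of $\ell$, and $z(J)$ for the total value of a set $J$ of items. Let $a_f$ be the incidence vector of $f$, indexed by the open lines. We maintain

$$\sum_{\text{items }f}z_fa_f=\mathbf 1,\tag{4}$$

$$z_e\le\theta z_\ell\quad\text{for every live entry }e\text{ and every line }\ell\sim e.\tag{5}$$

To *discard* a live entry means to add its value to the slack of each of its lines and then remove it. This preserves (4).

**The direction of a step.** Let $e$ be live. Let $N(e)$ consist of the items other than $e$ on the lines of $e$. Let $F(e)$ consist of the items on no line of $e$.

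Accepting $e$ destroys $N(e)$. An open line $m\not\sim e$ then loses the mass

$$\tau^e_m=\sum_{f\in N(e),\,f\sim m}z_f.$$

To restore this mass, we solve the linear system

$$\Bigl(\sum_{f\in F(e)}z_fa_fa_f^T\Bigr)\varphi^e=\tau^e\tag{6}$$

on the open lines $m\not\sim e$. The slack items make its matrix positive definite. We set $\varphi^e_\ell=0$ for $\ell\sim e$ and define

$$\Delta^e_f=\begin{cases}1-z_e,&f=e,\\-z_f,&f\in N(e),\\z_f\,a_f^T\varphi^e,&f\in F(e).\end{cases}$$

Then

$$\sum_f\Delta^e_fa_f=0.\tag{7}$$

On the lines of $e$ this follows from (4), and on the other lines it is (6).

**The algorithm.** Order each batch independently and uniformly at random. The last $\lfloor\eta t\rfloor$ entries of a batch of size $t$ form its *tail*. Go through the batches in increasing order, and in each batch examine the entries that precede the tail. If the examined entry $e$ is not live, do nothing. Otherwise:

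1. Replace $z$ by $z+\zeta\Delta^e$, where $\zeta=1$ with probability $z_e$ and $\zeta=-z_e/(1-z_e)$ otherwise.
2. If $\zeta=1$, then $e$ is *accepted*. Add it to $M$, close its lines, and remove $e$ and $N(e)$ from the items. Otherwise $e$ is *rejected*. Its value is now zero, and we remove it.
3. *(Cleanup.)* Simultaneously discard all live entries that violate (5).

At the end of each batch, discard the live entries of its tail.

A rejection multiplies every value in $N(e)$ by $1/(1-z_e)$. Lemma 3 below shows that values in $F(e)$ stay positive. Hence (4) and (5) are maintained, and $M$ is a packing. Since $z_e\le\theta\le1/2$, we have

$$|\zeta|\le1,\qquad\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le2z_e.\tag{8}$$

The guarantee depends on how much mass each line keeps for later batches. For $e\sim m$ put

$$p_m(e)=s_m+\sum_{f\sim m,\ \beta(f)>\beta(e)}y_f.$$

We call the input *$\theta$-admissible* if all slacks are positive and

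$$y_e\le\frac\theta2\,s_\ell\prod_{m\sim e,\ m\ne\ell}p_m(e)\qquad\text{whenever }e\sim\ell.\tag{9}$$

In particular, (5) holds initially.

**Lemma 1** *For every $r$ there is $c_r\in(0,1)$ with the following property. If $\theta\le c_r/(Bq^2)$ and the input is $\theta$-admissible, then:*

1. *$Pr(e\in M)\ge(1-(r+2)\eta)\,y_e$ for every entry $e$.*
2. *For every set $\mathcal S$ of lines, with probability at least $1-(r|E|+1)\eta$, at most $2\sum_{\ell\in\mathcal S}s_\ell+1/\theta$ lines of $\mathcal S$ carry no entry of $M$.*

*These guarantees can be achieved in polynomial time.*

We prove this lemma in Section 6.

## 3 Intuition Behind the Dependent Order

This section is informal and is not used in the proofs. We ignore logarithmic factors.

**On the limitations of an independent order.** Condition (9) asks for slack about $\delta/\prod_{m\ne\ell}p_m(e)$, and creating this slack is what we pay for. In a uniformly random order all lines run out together. When a fraction $u$ of the entries remains, every $p_m(e)$ is about $u$. The required slack is then $\delta/u^{d-1}$, which exceeds one when $u<\delta^{1/(d-1)}$.

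**The effect of shared priorities.** Give every vertex $v$ an independent uniform label $u_v\in[0,1]$, and examine the entries in decreasing order of $\prod_{v\in e}u_v$. On the line $e\setminus\{v\}$, the entries after $e$ are those whose remaining vertex has a label below $u_v$. Therefore $p_{e\setminus\{v\}}(e)\approx u_v$.

The $d$ residual masses seen by an entry are now independent, so they are rarely small together. The line $\ell$ needs slack about $\min\{1,\delta/\prod_{v\in\ell}u_v\}$, whose expectation is $O(\delta\log^{d-1}(1/\delta))$.

**Why the repair is needed.** Without repair, the load of a line fluctuates by about $\sqrt\delta$, which is far more than this slack. System (6) removes the fluctuation exactly. Section 5 shows that (5) alone keeps the repair small, with no assumption on density, girth or expansion.

## 4 Dependent Contention Resolution Scheme

We return to the hypergraph $H$. Let $y$ be any fractional solution, let $0<\delta\le1/2$, and put $\lambda=\lceil\log(1/\delta)\rceil$. Let $\delta_\ell$ be the maximum of $\delta$ and the coordinates of $y$ on $\ell$, so that $\delta_e=\max_{\ell\sim e}\delta_\ell$. Fix $0<\theta\le1/\lambda$ and put $K=2\cdot8^{d-1}/\theta$.

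Choose independent *levels* $h_v\in\{0,1,2,\dots\}$ for the vertices, with $Pr(h_v\ge t)=2^{-t}$. Write $u_v=2^{-h_v}$ and $h(X)=\sum_{v\in X}h_v$. For a line $\ell$, and for a vertex $v$ of an entry $e$, define

$$\sigma_\ell=\min\{1,\,K\delta_\ell2^{h(\ell)}\},\qquad\pi(e,v)=1-\sum_{f\sim e\setminus\{v\},\ h(f)\le h(e)}y_f.$$

Call $e$ *good* if $h(e)\le\lambda$ and

$$\max\{\sigma_{e\setminus\{v\}},\,\pi(e,v)\}\ge u_v/8\qquad\text{for every }v\in e.\tag{10}$$

Put $\bar y_e=(1-\max_{\ell\sim e}\sigma_\ell)\,y_e$ for good entries and $\bar y_e=0$ for all others. Finally, let $\beta(e)=\min\{h(e),\lambda\}$.

**Lemma 2** *The input $(\bar y,\beta)$ is always $\theta$-admissible. Moreover,*

$$\mathbb E\,\bar y_e\ge\bigl(1-O(\delta_e\lambda^{d-1}/\theta)\bigr)\,y_e.$$

*Proof.* In this proof $s_\ell$ and $p_m(e)$ refer to $\bar y$. The load of $\ell$ is at most $1-\sigma_\ell$, so $s_\ell\ge\sigma_\ell>0$.

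Suppose that $\bar y_e>0$. Let $v\in e$ and $m=e\setminus\{v\}$. We have $p_m(e)\ge s_m\ge\sigma_m$. We also have $p_m(e)\ge\pi(e,v)$, because $\bar y\le y$ and $\beta=h$ on the support of $\bar y$. Thus (10) gives $p_m(e)\ge u_v/8$.

For every $\ell\sim e$ we have $\sigma_\ell<1$, and the other lines of $e$ are the sets $e\setminus\{v\}$ with $v\in\ell$. Hence

$$s_\ell\prod_{m\sim e,\ m\ne\ell}p_m(e)\ge K\delta_\ell2^{h(\ell)}\prod_{v\in\ell}\frac{u_v}8=\frac{2\delta_\ell}\theta\ge\frac{2\bar y_e}\theta.$$

This proves admissibility. There are three sources of loss.

First, $h(e)$ is distributed as the number of tails before the $d$-th head in fair coin tosses. Therefore

$$Pr(h(e)>\lambda)=2^{-\lambda-d}\sum_{j<d}\binom{\lambda+d}{j}=O(\delta\lambda^{d-1}).$$

Second, (10) may fail for some $v$. Put $m=e\setminus\{v\}$ and condition on the levels of the vertices of $e$. Failure requires $\sigma_m<u_v/8$, which implies $u_v>8K\delta_m$ and in particular $y_e<1/2$. Now

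$$\pi(e,v)=\Bigl(1-\sum_{f\sim m}y_f\Bigr)+\sum_{x\notin e}y_{m\cup\{x\}}\mathbf 1[h_x>h_v],$$

where $y$ is zero outside $H$. The mean $\mu$ of this expression is at least $(1-y_e)u_v/2\ge u_v/4$. After splitting its constant term into small pieces, it is a sum of independent variables in $[0,\delta_m]$. Chernoff's bound gives

$$Pr(\pi(e,v)<u_v/8)\le\exp(-\mu/(8\delta_m))\le\exp(-K/4)\le\delta.$$

Third, for every $\ell\sim e$,

$$\mathbb E\bigl[\sigma_\ell\mathbf 1[h(e)\le\lambda]\bigr]\le K\delta_\ell\Bigl(\sum_{t=0}^\lambda2^t\,2^{-t-1}\Bigr)^{d-1}\le K\delta_\ell\lambda^{d-1}.$$

Adding these bounds over the vertices and lines of $e$ proves the lemma. □

*Proof of Theorem 1.* Take $B=\lambda+1$, $q=2\lambda$ and $\theta=c_d/(Bq^2)$. Then $\eta\le\delta$, $\theta\le1/\lambda$ and $1/\theta=O(\lambda^3)$. Sample $(\bar y,\beta)$ and run the basic algorithm on it. Lemmas 1 and 2 give

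$$Pr(e\in M)\ge\mathbb E\,\bar y_e-(d+2)\delta y_e\ge\bigl(1-O(\delta_e\lambda^{d+2})\bigr)\,y_e.$$

If $y$ is $\delta$-bounded, then $\delta_e=\delta$. □

## 5 Estimating the Corrections

Fix a state satisfying (4) and (5), and assume that $\theta\le1/(8r^3)$. In this section and the next, $C$ denotes constants that depend only on $r$. By (4), for every live entry $e$ and every item $f$,

$$z(N(e))\le r,\qquad\sum_{e':\,f\in N(e')}z_{e'}\le r.\tag{11}$$

**Lemma 3** *For every open line $m$,*

$$\max_{e\text{ live}}|\varphi^e_m|\le4r^2\theta,\qquad\sum_{e\text{ live}}z_e(\varphi^e_m)^2\le27r^3\theta.$$

*In particular, $|a_f^T\varphi^e|\le4r^3\theta\le1/2$ for every item $f$.*

*Proof.* Let $\Gamma=\sum_fz_fa_fa_f^T$, where the sum is over all items, and let $S$ be the diagonal matrix of current slacks. Then $\Gamma\succeq S$ and $\Gamma_{mm}=1$. For $m'\ne m$, the number $\Gamma_{mm'}$ is zero or the value of the unique live entry on both lines. Thus $\Gamma_{mm'}\le\theta z_{m'}$ by (5), and

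$$\sum_{m'\ne m}\frac{\Gamma_{mm'}^2}{z_{m'}}\le\theta\sum_{m'\ne m}\Gamma_{mm'}\le r\theta.\tag{12}$$

We start with the first bound. Since $\varphi^e_m=0$ when $m\sim e$, assume that $m\not\sim e$. The line $m$ meets each line of $e$ in at most one entry, so

$$\tau^e_m\le r\theta z_m.\tag{13}$$

The coordinates of $\tau^e$ sum to at most $r^2$ by (11). Let $\Gamma^e$ be the matrix in (6). It dominates the corresponding restriction of $S$. Working on the open lines that are not lines of $e$, we obtain

$$(\varphi^e)^TS\varphi^e\le(\varphi^e)^T\Gamma^e\varphi^e=(\tau^e)^T(\Gamma^e)^{-1}\tau^e\le(\tau^e)^TS^{-1}\tau^e\le r^3\theta.$$

Row $m$ of (6) reads

$$(1-\tau^e_m)\varphi^e_m=\tau^e_m-\sum_{m'\ne m}\Gamma^e_{mm'}\varphi^e_{m'}.$$

We have $0\le\Gamma^e_{mm'}\le\Gamma_{mm'}$. By (12) and Cauchy–Schwarz, the last sum has absolute value at most $\sqrt{r\theta\cdot r^3\theta}=r^2\theta$. Hence $|\varphi^e_m|\le2(r\theta+r^2\theta)\le4r^2\theta$.

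For the second bound, we express all the vectors $\varphi^e$ through the single matrix $\Gamma$. Put $\nu^e_f=z_fa_f^T\varphi^e-\Delta^e_f$. By (7),

$$\Gamma\varphi^e=\sum_f\nu^e_fa_f.$$

Here $\nu^e_f=0$ on $F(e)$ and $|\nu^e_e|\le1$. The first bound gives $|\nu^e_f|\le2z_f$ on $N(e)$.

Let $\omega$ be column $m$ of $\Gamma$ with its diagonal element replaced by zero, and let $\psi=\Gamma^{-1}\omega$. This vector does not depend on $e$, and (12) gives

$$\sum_fz_f(a_f^T\psi)^2=\omega^T\Gamma^{-1}\omega\le\omega^TS^{-1}\omega\le r\theta.\tag{14}$$

Since $\varphi^e_m=(\Gamma\varphi^e)_m-\psi^T\Gamma\varphi^e$, for $e\not\sim m$ we have

$$|\varphi^e_m|\le2\tau^e_m+|a_e^T\psi|+2\sum_{f\in N(e)}z_f|a_f^T\psi|.$$

By Cauchy–Schwarz and (11),

$$(\varphi^e_m)^2\le3\Bigl(4(\tau^e_m)^2+(a_e^T\psi)^2+4r\sum_{f\in N(e)}z_f(a_f^T\psi)^2\Bigr).$$

Multiply by $z_e$ and sum over the live entries $e\not\sim m$. By (11) we have $\sum_ez_e\tau^e_m\le r$, so (13) gives $\sum_ez_e(\tau^e_m)^2\le r^2\theta$. The second term is bounded by (14), and the third by (11) and (14). The total is at most $3(4r^2+r+4r^3)\theta\le27r^3\theta$. □

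Next we pass to sums of items. Let $J$ be a set of items, and let $Z>0$ satisfy $Z\ge z(J)$. Call a live entry $e$ *harmless* for $(J,Z)$ if $e\notin J$ and $z(J\cap N(e))\le r\theta Z$. Its *relative effect* is

$$\kappa^e=\frac1Z\sum_{f\in J}\Delta^e_f.$$

**Lemma 4** *Every harmless entry has $|\kappa^e|\le C\theta$, and $\sum_{e\text{ harmless}}z_e(\kappa^e)^2\le C\theta$.*

*Proof.* For harmless $e$,

$$\kappa^e=-\frac{z(J\cap N(e))}Z+\sum_{f\in J\cap F(e)}\frac{z_f}Z\,a_f^T\varphi^e.$$

The first term has absolute value at most $r\theta$. By (11), its absolute values, weighted by $z_e$, sum to at most $r$. Its weighted squares therefore sum to at most $r^2\theta$.

The second term has absolute value at most $4r^3\theta$. By Cauchy–Schwarz, its square is at most

$$\sum_{f\in J}\frac{z_f}Z\,r\sum_{m\sim f}(\varphi^e_m)^2.$$

By Lemma 3, its weighted squares sum to at most $27r^5\theta$. □

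## 6 Estimating the Discarded Mass

We use two elementary estimates. First, let $\kappa_0,\dots,\kappa_r$ have absolute value at most $C\theta$, and let $|n_i|\le2q$. If $c_r$ is small enough, then (8) and a second-order Taylor expansion give

$$\mathbb E\prod_i(1+\zeta\kappa_i)^{n_i}\le1+Cq^2z_e\sum_i\kappa_i^2.\tag{15}$$

Second, reveal the random orders one entry at a time. The next entry is uniform among the $k$ unexamined entries of the current batch. We stop before the tail, so the sum of $1/k$ over one batch is at most $1+\ln(1/\eta)\le2q$. For small enough $c_r$ it follows that

$$\prod_{\text{steps}}\Bigl(1+\frac{Cq^2\theta}k\Bigr)\le\exp(2CBq^3\theta)\le(6/5)^q.\tag{16}$$

**Lemma 5** *Under the assumptions of Lemma 1, let $g$ be an entry with $y_g>0$. The probability that $g$ is discarded in a cleanup is at most $r\eta$. The expected value discarded from $g$ in cleanups is at most $r\eta\,y_g$.*

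*Proof.* Fix a line $\ell\sim g$. While $g$ is live, define a set $J_m$ of items for each line $m\sim g$. The set $J_\ell$ contains only the slack of $\ell$. For $m\ne\ell$, the set $J_m$ contains the slack of $m$ and the live entries $f\sim m$ with $\beta(f)>\beta(g)$. Put

$$\rho=\frac{z_g}{\prod_{m\sim g}z(J_m)},\qquad\Psi=z_g^\alpha\rho^q,$$

where $\alpha\in\{0,1\}$ is fixed. By (9), initially $\rho\le\theta/2$.

If a cleanup discards $g$, freeze $\Psi$ at its value just before that cleanup. If $g$ stops being live in any other way, set $\Psi=0$. Discarding another entry cannot decrease any $z(J_m)$, because $J_m$ contains the slack of $m$. Such a discard therefore cannot increase $\Psi$.

Suppose that $g$ is live and that a live entry $e$ is examined. Then $\beta(e)\le\beta(g)$, so $e$ belongs to no $J_m$. If $m\not\sim e$, then (13) shows that $e$ is harmless for $(J_m,z(J_m))$. Denote its relative effect by $\kappa^e_m$. There are three cases.

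1. If $e=g$, then $\Psi$ becomes zero.

2. If $g\in F(e)$, then $e$ is also harmless for $(\{g\},z_g)$, with some relative effect $\kappa^e_0$. The step multiplies $\Psi$ by
$$(1+\zeta\kappa^e_0)^{q+\alpha}\prod_{m\sim g}(1+\zeta\kappa^e_m)^{-q}.$$
By (15), the expected factor is at most $1+Cq^2z_e\bigl((\kappa_0^e)^2+\sum_m(\kappa_m^e)^2\bigr)$.

3. If $g\in N(e)$, then $e$ and $g$ share exactly one line $m_0$. Acceptance makes $\Psi$ zero. Rejection multiplies both $z_g$ and $z(J_{m_0})$ by $1/(1-z_e)$, and these factors cancel in $\rho$. By Lemma 4, it multiplies every other $z(J_m)$ by at least $1-Cz_e\theta$. The expected factor is thus at most
$$(1-z_e)^{1-\alpha}(1-Cz_e\theta)^{-qr}\le1+C'q\theta z_e,$$
where $C'$ depends only on $r$.

Sum the excess over $1$ of these bounds over all possible $e$. Lemma 4 handles the second case and (11) handles the third, for a total of at most $Cq^2\theta$. Since $e$ is uniform among $k$ entries, one step multiplies the conditional expectation of $\Psi$ by at most $1+Cq^2\theta/k$. By (16), the final value satisfies

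$$\mathbb E\Psi\le(6/5)^q\,y_g^\alpha\,(\theta/2)^q\le\eta\,y_g^\alpha\,\theta^q.$$

If a cleanup discards $g$ because $z_g>\theta z_\ell$, then $\rho>\theta$ at that moment, since every $z(J_m)\le1$. The case $\alpha=0$ bounds the probability of this event by $\eta$. The case $\alpha=1$ bounds the expected value discarded on this event by $\eta y_g$. Summing over the $r$ lines of $g$ completes the proof. □

*Proof of Lemma 1.* For the first claim, follow the value of an entry $g$. It stays at $1$ after acceptance, and at $0$ after rejection or after the acceptance of a conflicting entry. If $g$ is discarded, freeze its value at that moment.

By (8), this process is a nonnegative martingale, even after conditioning on all the random orders. Its final expectation is $y_g$. Cleanups contribute at most $r\eta y_g$ to this expectation, by Lemma 5. The event that $g$ is in a tail depends only on the orders and has probability at most $\eta$, so it contributes at most $\eta y_g$. Hence

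$$Pr(g\in M)\ge(1-(r+1)\eta)\,y_g.$$

For the second claim we may assume that $\eta|E|<1$, since otherwise it is vacuous. Then all tails are empty. Let $J$ consist of the slacks of the open lines in $\mathcal S$, and put $U=z(J)+1/\theta$.

Every live entry is harmless for $(J,U)$, because $z(N(e))\le r\le r\theta U$. A step multiplies $U$ by $1+\zeta\kappa^e$. Freeze $U$ just before the first cleanup that discards anything. Lemma 4, (15) and (16) give $\mathbb E\,U^q\le(6/5)^qU_0^q$ at the end, where $U_0$ is the initial value. Thus $Pr(U\ge2U_0)\le\eta$.

By Lemma 5, the probability that anything is discarded is at most $r|E|\eta$. If nothing is discarded, the final $U$ equals $1/\theta$ plus the number of uncovered lines in $\mathcal S$. Indeed, the uncovered lines are exactly those still open, and each has slack one. This proves the second claim.

It remains to control the running time. There are at most $|E|$ steps, each solving one linear system. To bound the bit length, after each step round every live entry down to a multiple of $2^{-P}$ and add the difference to the slacks of its lines. Remove entries that become zero.

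This operation preserves (4) and (5) and cannot increase $\Psi$. Over the whole run it takes at most $|E|2^{-P}$ from any entry. It multiplies $U\ge1$ by a total factor of at most $(1+r|E|2^{-P})^{|E|}$. A polynomially large $P$ makes the first quantity at most $\eta y_g$ for every $g$ with $y_g>0$, and the second at most $1.1$. The first error accounts for the remaining $\eta$ in claim 1. The second leaves claim 2 unchanged, because $1.1\cdot6/5<4/3$. □

## 7 Conclusion

For every fixed $d\ge3$, the worst-case loss in rounding a $\delta$-bounded planar assignment lies between $\Omega(\delta)$ and $O(\delta\log^{d+2}(1/\delta))$. We leave open whether the logarithms can be removed, and whether the additive term in Theorem 3 can be made independent of $n$. The exact integrality gap for unrestricted three-index instances also remains undetermined here.

## A Proof of Theorem 2

It is enough to treat $d=3$. Appending the same $d-3$ indices to every triple changes neither the conflicts nor the fractional solutions. Triples that we do not list have weight zero and are ignored. Write $OPT$ and $LP$ for the integral and fractional optima.

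### A.1 Making the coordinates small

**Lemma 6** *Let $T$ be a set of triples of weight one, and let $k\ge1$ be an integer. In time polynomial in $|T|$ and $k$, we can construct an instance $T'$ that has a $(1/k)$-bounded optimal fractional solution and satisfies*

$$OPT(T')=6k|T|+3\,OPT(T),\qquad LP(T')=6k|T|+3\,LP(T).$$

*Proof.* Number the index sets modulo three. For each $t=\{v_0,v_1,v_2\}\in T$, with $v_i\in V_i$, add a private set $X_i$ of $k$ new indices to each $V_i$. Replace $t$ by the following triples, for $i=0,1,2$:

- the triples $\{v_i,x,x'\}$ with $x\in X_{i+1}$ and $x'\in X_{i+2}$, each of weight $2$;
- the triples $\{x,v_{i+1},v_{i+2}\}$ with $x\in X_i$, each of weight $3$.

Take a fractional solution of $T'$, and let $A_i$ and $N_i$ be its totals on these two families. The lines joining $v_i$ to $X_{i+1}$ and to $X_{i+2}$ give

$$A_i+\max\{N_{i+1},N_{i+2}\}\le k.$$

Let $N'\ge N''\ge N'''$ be the numbers $N_i$ in sorted order. The weight collected in this gadget is at most

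$$6k+3(N'+N''+N''')-2(2N'+N'')\le6k+3N'''.$$

Setting $y_t=N'''$ gives a fractional solution of $T$, since the triples counted by $N_i$ use the old line $\{v_{i+1},v_{i+2}\}$. This solution is integral if the solution of $T'$ is. Both upper bounds follow.

Conversely, let $y$ be a fractional solution of $T$. In the gadget of $t$, give the triples of weight $2$ the value $(k-y_t)/k^2$, and give the triples of weight $3$ the value $y_t/k$. The result is feasible and $(1/k)$-bounded, and the gadget contributes $6k+3y_t$.

An integral $y$ also has an integral lift of this weight. If $y_t=0$, join each $v_i$ to a perfect matching between $X_{i+1}$ and $X_{i+2}$. If $y_t=1$, choose one $x_i\in X_i$ for each $i$ and take the three triples $\{x_i,v_{i+1},v_{i+2}\}$. Then use perfect matchings on the remaining new indices in the same way. □

For the rest of this appendix, $k=\lceil1/\delta\rceil\le2/\delta$.

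### A.2 The integrality gap

Let $T$ consist of

$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (2,1,0),\ (2,1,1),\ (2,0,1),\ (0,0,1).$$

Two of these triples conflict exactly when they are cyclically consecutive. Hence $OPT(T)=3$ and $LP(T)=7/2$. By Lemma 6,

$$\frac{OPT(T')}{LP(T')}=1-\frac1{28k+7}\le1-\frac\delta{63}.$$

### A.3 Hardness

There is $\varepsilon_0>0$ such that it is NP-hard to approximate the independence number $\alpha(G)$ within $1-\varepsilon_0$ on graphs of maximum degree three [1]. Given such a graph $G$, subdivide every edge twice to obtain $G_1$.

Assign one of the three coordinate directions to each half-edge of $G_1$. We require different directions on half-edges at the same vertex, and on the two halves of each edge. To achieve this, first choose the directions at the original vertices. Each original edge then gives a sequence of six half-edges with prescribed ends, and this sequence can be properly colored with three colors.

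Use the vertices of $G_1$ as the indices in each coordinate, and put all triples $(a,a,a)$ in $T$. For each edge $ab$ of $G_1$, add a three-step path from $(a,a,a)$ to $(b,b,b)$ that changes one coordinate at a time. Its first and last steps use the directions of the two half-edges.

There are no conflicts except along these paths. If two triples agree in two coordinates that both equal $a$, they lie on a line through $(a,a,a)$, and this line carries at most one other triple. If the agreeing coordinates are $a\ne b$, the triples are the two inner points of the path for $ab$.

The conflict graph of $T$ is therefore $G$ with every edge subdivided eight times. Subdividing an edge twice increases the independence number by one, so

$$OPT(T')=6k|T|+12|E(G)|+3\alpha(G).$$

We have $|T|\le13|V(G)|\le52\alpha(G)$, and hence $OPT(T')\le9k|T|\le936\,\alpha(G)/\delta$. A $(1-c\delta)$-approximation of $OPT(T')$ thus gives a $(1-312c)$-approximation of $\alpha(G)$. Taking $c=\varepsilon_0/312$ completes the proof. □

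## B Proof of Theorem 3

We may assume that $D\le n$. We first show how to reduce the maximum number of entries on a line by almost a half.

**Lemma 7** *There is an integer $R=O(\log^{d+2}n)$ with the following property. If $2\le D\le n$ and $k=\lfloor D/2\rfloor$, then in expected polynomial time we can remove $k$ packings from $H$ so that every line retains at most $D-k+R$ entries.*

*Proof.* Form a line system of rank $r=d+1$ with entries $(e,j)$, for $e\in H$ and $1\le j\le k$. The entry $(e,j)$ lies on the lines $(\ell,j)$ with $\ell\sim e$, and on one further line $L_e$. A packing in this system consists of $k$ disjoint packings of $H$.

Put $\delta=1/D$, $\lambda=\lceil\log D\rceil$ and $B=\lambda+1$. Choose $q=O(\log n)$ so that $(r|E|+1)\eta\le1/(4n^d)$, and let $\theta=c_r/(Bq^2)$. Independently for each $j$, apply Lemma 2 with parameter $\theta/2$ to the solution $y\equiv1/D$. Use the resulting values and batch numbers for the entries $(e,j)$.

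This input is $\theta$-admissible. Each line $L_e$ has slack at least $1/2$, so (9) for a line $(\ell,j)$ follows from Lemma 2. Condition (9) for $L_e$ follows too, because $p_{(\ell,j)}(e,j)\ge s_{(\ell,j)}$.

Fix a line $\ell$ of $H$ that carries $D_\ell$ entries. Then

$$\sum_js_{(\ell,j)}=k(1-D_\ell/D)+\sum_jZ_j,$$

where $Z_j\in[0,1]$ is the mass removed from $\ell$ in the $j$-th application of Lemma 2. These variables are independent, and

$$\mu=\sum_j\mathbb EZ_j=O(\lambda^{d-1}/\theta)=O(\log^{d+2}n).$$

Since $\mathbb E\exp(\sum_jZ_j)\le\exp(2\mu)$, we have $\sum_jZ_j\le2\mu+\ln(4n^d)$ except with probability $1/(4n^d)$.

Apply the second claim of Lemma 1 to the lines $(\ell,1),\dots,(\ell,k)$. Except with total probability $1/(2n^d)$, the number of these lines left uncovered is at most

$$2k(1-D_\ell/D)+4\mu+2\ln(4n^d)+1/\theta\le D-D_\ell+R,$$

for a suitable $R=O(\log^{d+2}n)$ that does not depend on $D$. The number of entries remaining on $\ell$ is then at most

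$$D_\ell-k+(D-D_\ell+R)=D-k+R.$$

With probability at least $1/2$ this holds for all lines at once. We check the outcome and repeat if necessary. □

Apply Lemma 7 as long as $D\ge8R$, each time replacing $D$ by $D-k+R\le3D/4$. There are $O(\log n)$ rounds. In each round, the number of packings used plus the current value of $D$ increases by $R$.

When $D<8R$, every entry conflicts with fewer than $8dR$ others, so greedy coloring finishes with at most $8dR$ further packings. The total exceeds the original $D$ by $O(R\log n)=O(\log^{d+3}n)$. □
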